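\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\fin}{\hfill$\nabla$}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\head}[1]{\bigskip\noindent\underline{\textbf{#1}}\ }

\begin{document}
\title{Final-state Control of Parabolic PDEs: Exponential Convergence of Galerkin
Approximations under Terminal Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with semi-discrete Galerkin approximations to a quadratic final-state
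control problem for second-order parabolic PDEs driven by finitely many actuators.
Corr\^ea, L\'opez-Flores and Madureira proved that, for a positive control weight, the
approximate optimal controls converge in $L_2$. Here this convergence is shown to be
uniform in time, and its speed is tied to the ``peak-value'' constraints. If all of them
are strictly active at the final instant, the error decays exponentially in the dimension
of explicit, target-independent Galerkin spaces. This holds in any spatial dimension, for
bounded measurable coefficients and for actuators and targets in $L_2$. For self-adjoint
equations, eigenfunction spaces then give an error which is exponentially small in the
first omitted eigenvalue. If no actuator lies in the domain of the generator, the condition
is met by almost every target once the weight is small, and exponential $L_2$ bounds hold
uniformly down to weight zero. A converse is proved for a positive weight and box-shaped
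actuators around which the diffusion is constant and isotropic: for almost every target,
one control strictly inside its bounds at the final instant forces an error of at least
$e^{-C\sqrt n}$ on every Galerkin space of large dimension $n$. An example with the heat
equation (HEq) shows that the exponential order cannot be improved in general.
\end{abstract}

\section{Introduction}

Steering a diffusion process towards a prescribed final state with a few actuators of
limited power is a basic problem of distributed-parameter control. To compute the optimal
signals, the PDE is replaced by a Galerkin model, and one would like to know how large
that model has to be.

Corr\^ea, L\'opez-Flores and Madureira [4] studied this problem with and without bounds on
the magnitude of the signals. Their main result ([4], Propositions 4.4 and 5.2) states that,
for a fixed control weight $\rho>0$ and any Galerkin spaces which approximate
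$H^1_0(\Omega)$, the approximate controls converge in $L_2$ to the optimal one. No rate is
given. Actuators are typically discontinuous, so slow convergence might be expected.

The starting point of this work is that rough data slow down the Galerkin model only for
inputs applied just before the final instant. If the optimal signals sit strictly at their
bounds during that period, so do the approximate ones, and no error is made there. This
situation is called \emph{terminal saturation}. The following results are proved.
\begin{itemize}
\item[\textbf{(1)}] Under terminal saturation, with $\rho>0$ and $m$ actuators, the error is
$O(e^{-cK})$, uniformly in time, on explicit spaces of dimension at most $2mK$. For the sine
bases used in [4], with $K$ modes in each direction, it is $O(e^{-cK^2})$. No regularity is
required beyond that of [4] (Theorem \ref{th:upper}).
\item[\textbf{(2)}] If no actuator lies in the domain of the generator (indicator functions
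qualify), almost every target gives terminal saturation for all small $\rho$. Exponential
convergence in $L_2$ is then uniform in $\rho$, down to the bang-bang case $\rho=0$
(Corollary \ref{cor:generic}).
\item[\textbf{(3)}] For box-shaped actuators with constant isotropic diffusion around them,
a given $\rho>0$ and almost every target, terminal saturation is also \emph{necessary} for
exponential convergence. Without it, no space of large dimension $n$ does better than
$e^{-C\sqrt n}$, even if it is tailored to the target (Theorem \ref{th:lower} and Corollary
\ref{cor:iff}).
\end{itemize}

Section \ref{sec:2} reviews earlier work and states the problems. Section \ref{sec:3}
defines terminal saturation and determines when it occurs. Section \ref{sec:4} introduces
the Galerkin spaces and strengthens the convergence theorem of [4], for all data, to uniform
convergence. Section \ref{sec:5} contains the main theorems, and Section \ref{sec:6} examines
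their sharpness. All proofs are collected in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\Omega\subset\R^q$ - bounded open set; $t_F$ - final instant.
\item $s=t_F-t$ - time to go. Signals are written as functions of $s$, so that
\emph{$s=0$ is the final instant}.
\item $H=L_2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
\item $V=H^1_0(\Omega)$, with norm $\|\chi\|_V=\|\nabla\chi\|$.
\item $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ - Lebesgue norms of functions
$(0,t_F)\to\R^m$; $(\cdot,\cdot)$ - their $L_2$ inner product.
\item $C$, $c$ - positive constants. They may depend on the problem data and on the
parameter $\sigma$ below, but not on the Galerkin space or its dimension.
\end{itemize}

\section{Background and Problem Formulation}\label{sec:2}

For related parabolic problems with bounded, time-dependent controls, finite element error
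estimates are available, also in the bang-bang case; see ([2], [3], [5]). They include time
discretization, which is not treated here, and their rates are algebraic in the mesh size.
For analytic systems with finitely many inputs or outputs, Hankel operators and Gramians have
singular values of order $e^{-c\sqrt n}$ or smaller ([12], [14]), which makes this the natural
benchmark for a model of dimension $n$. Rational approximation is applied in [8] to a
different problem, in which the control is the initial state.

The aim here is to identify when the constraints allow that benchmark to be passed. Several
known ideas are used. That $e^{-x}$ admits geometrically convergent approximations with one
repeated pole, proportional to the degree, is shown in [1]. The corresponding
``shift-and-invert'' Krylov spaces come from ([7], [10]). That Galerkin errors for rough data
are small at positive times is classical ([15], Chapter 3). The lower bound is in the spirit of
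Newman's theorem on $|x|$ [11]. Genericity of the bang-bang property, under linear
perturbations of the cost rather than of the target, is proved in [6].

Let $a^{jk}=a^{kj}$, $b^j$ and $b^0$ be real functions in $L_\infty(\Omega)$, and on $V$ let
\[
\B=\B_0+\B_1,\qquad
\B_0[\phi,\chi]=\int_\Omega\sum_{j,k=1}^q a^{jk}\phi_{x_j}\chi_{x_k},\qquad
\B_1[\phi,\chi]=\int_\Omega\Big(\sum_{j=1}^q b^j\phi_{x_j}+b^0\phi\Big)\chi .
\]
It is assumed that $\B_0[\chi,\chi]\ge\alpha\|\chi\|_V^2$ for some $\alpha>0$. For such forms
this is equivalent to the G{\aa}rding inequality assumed in [4]. The operator $A$ defined by
$\langle A\phi,\chi\rangle=-\B[\phi,\chi]$ generates an analytic semigroup $S(\cdot)$ on $H$.

Given actuators $\beta_1,\dots,\beta_m\in H$, the signal $u$ contributes
\[
\T u=\sum_{i=1}^m\int_0^{t_F}S(s)\beta_i\,u_i(s)\,ds
\]
to the final state. The operator $\T:L_2(0,t_F)^m\to H$ is Hilbert--Schmidt, and
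$(\T^*w)_i(s)=\langle S(s)\beta_i,w\rangle$. The \emph{target} $y\in H$ is the desired final
state minus the uncontrolled one ($\theta_{r\mathrm o}$ in [4]). With
$\mathcal J(u)=\|\T u-y\|^2+\rho\|u\|_2^2$, the problems are
\begin{align*}
&\underline{Prob.\ I:}\quad \min\mathcal J(u)\ \text{ over }L_2(0,t_F)^m, &&\rho>0,\\
&\underline{Prob.\ II:}\quad \min\mathcal J(u)\ \text{ subject to }|u_i|\le\mu_i
\text{ a.e.},\ i=1,\dots,m, &&\rho\ge0,
\end{align*}
where $0<\mu_i<\infty$. In formulas, \emph{Prob.\ I} is included by setting $\mu_i=\infty$.

A set of targets is called \emph{negligible} if it is covered by finitely many Borel sets, each
of which meets all lines parallel to some nonzero vector in sets of length zero. A property
holds for \emph{almost every target} if it fails only on a negligible set. Let $Y$ be the span of
the finitely many vectors involved. By Fubini's theorem, the property then holds at
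Lebesgue-almost every point of every translate of $Y$. In particular, it holds on a dense set
which is prevalent in the sense of [9].

\section{Saturation at the Final Instant}\label{sec:3}

From now on, $u$ denotes an optimal control and $p=\T^*(y-\T u)$ its \emph{switching function}.
The control is unique if $\rho>0$, and $\T u$ and $p$ are unique in all cases. The function $p$
is continuous for $s\ge0$ and analytic for $s>0$. Optimality is equivalent to
\begin{equation}\label{eq:vi}
(p-\rho u,\tilde u-u)\le0\quad\text{for all admissible }\tilde u .
\end{equation}
With $\sat_i$ the projection of $\R$ onto $[-\mu_i,\mu_i]$, this reads
\begin{equation}\label{eq:sat}
u_i=\sat_i(p_i/\rho)\quad(\rho>0),\qquad
u_i=\mu_i\operatorname{sign}p_i\ \text{ a.e. on }\{p_i\ne0\}\quad(\rho=0).
\end{equation}
\emph{Terminal saturation} is the condition
\begin{equation}\tag{S}\label{eq:S}
|p_i(0)|=|\langle\beta_i,y-\T u\rangle|>\rho\mu_i,\qquad i=1,\dots,m .
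\end{equation}
When it holds, let
\[
s_*=\sup\{s\le t_F:\ |p_i|>\rho\mu_i\text{ on }[0,s]\text{ for all }i\}>0 .
\]
On $[0,s_*)$, each $u_i$ is constant and equal to $\mu_i$ or $-\mu_i$. The next proposition
shows that (S) is a common occurrence.

\begin{proposition}\label{prop:sat}
Consider Prob.\ II.

\noindent\textbf{\emph{(a)}} Condition \eqref{eq:S} holds if
$|\langle\beta_i,y\rangle|>\rho\mu_i+\sum_j\mu_j\int_0^{t_F}|\langle\beta_i,S(s)\beta_j\rangle|\,ds$
for all $i$.

\noindent\textbf{\emph{(b)}} Suppose that $\{S(s)\beta_i:s\ge0\}$ spans an infinite-dimensional
space for each $i$, as is the case if $\beta_i\notin\operatorname{dom}(A)$. Then the set of
targets which satisfy \eqref{eq:S} for $\rho=0$ is open and contains almost every target.

\noindent\textbf{\emph{(c)}} Let \eqref{eq:S} hold for $\rho=0$ and let $0<\sigma<s_*$, with
$s_*$ taken at $\rho=0$. There are $d>0$ and $\rho_0\in(0,1]$ such that
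$|p_i|\ge\rho\mu_i+d$ on $[0,\sigma]$ for all $i$ and all $\rho\in[0,\rho_0]$.

\noindent\textbf{\emph{(d)}} For a given $\rho>0$, almost every target satisfies
$|p_i(0)|\ne\rho\mu_i$ for all $i$.\fin
\end{proposition}

\section{Approximate Solutions}\label{sec:4}

The approximating problems are those of [4]. Let $X\subset V$ be a finite-dimensional
subspace and $P_X$ the orthogonal projection of $H$ onto it. Define $A_X:X\to X$ by
$\langle A_X\phi,\chi\rangle=-\B[\phi,\chi]$ for $\chi\in X$, and put
\[
S_X(s)=\exp(sA_X)P_X,\qquad E_X(s)=S_X(s)-S(s).
\]
Replacing $S$ by $S_X$ in either problem gives an operator $\T_X$, an optimal control $u^X$
(any one, if $\rho=0$) and a switching function $p^X$. These satisfy the analogues of
\eqref{eq:vi} and \eqref{eq:sat}. For a sequence $\{X_K\}$, the index $X_K$ is shortened to $K$.

The sequence is called \emph{consistent} if $E_K(s)\beta_i\to0$ in $H$, uniformly on compact
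subsets of $(0,t_F]$, for every $i$. The following statement contains the convergence theorem
of [4].

\begin{proposition}\label{prop:unif}
\textbf{\emph{(a)}} If $\operatorname{dist}_V(\chi,X_K)\to0$ for all $\chi\in V$, then $\{X_K\}$
is consistent.

\noindent\textbf{\emph{(b)}} If $\{X_K\}$ is consistent, then
$\varepsilon_K\triangleq\max_i\sup_{0\le s\le t_F}\|E_K(s)\beta_i\|\to0$. For $\rho>0$, in both
problems, $\|u^K-u\|_\infty\le C\varepsilon_K$.\fin
\end{proposition}

Since $\varepsilon_K\ge\|\beta_i-P_K\beta_i\|$, this bound is limited by the roughness of the
actuators. Under (S), it will be replaced by the quantity
\begin{equation}\label{eq:gamma}
\gamma_X(\sigma)=\max_{i,j}\ \sup_{\sigma\le s\le t_F}\left\{\|E_X(s)\beta_i\|
+\Big|\Big\langle S(s)\beta_i,\int_0^\sigma E_X(t)\beta_j\,dt\Big\rangle\Big|\right\},
\qquad0<\sigma<t_F .
\end{equation}
Small times enter \eqref{eq:gamma} only through the response to a \emph{constant} input. Two
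families of spaces are of particular interest.
\begin{itemize}
\item \emph{Resolvent spaces.} For $K$ so large that the inverse exists, let
\[
X_K=\operatorname{span}\Big\{\Big(I-\frac{t_F}{K}A\Big)^{-j}\beta_i:\ 1\le j\le2K,\ 1\le i\le m\Big\}.
\]
Their dimension is at most $2mK$, and they do not depend on $y$, $\rho$ or $\mu_i$.
\item \emph{Eigenfunction spaces.} Here $A$ is self-adjoint, $X_K$ is spanned by eigenfunctions,
and the smallest eigenvalue $\Lambda_K$ of $-A$ on $X_K^\perp$ tends to infinity. The sine bases
of [4] are of this kind, with $\Lambda_K\ge cK^2$.
\end{itemize}

\begin{proposition}\label{prop:gamma}
Both families are consistent. For $0<\sigma<t_F$ and large $K$,

\noindent\textbf{\emph{(a)}} $\gamma_K(\sigma)\le C\exp(-\sigma K/(8t_F))$ for resolvent spaces;

\noindent\textbf{\emph{(b)}} $\gamma_K(\sigma)\le C\exp(-\sigma\Lambda_K)$ for eigenfunction
spaces.\fin
\end{proposition}

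\section{Peak-value Constraints and the Speed of Convergence}\label{sec:5}

The main result can now be stated.

\begin{theorem}\label{th:upper}
Consider Prob.\ II with $\beta_1,\dots,\beta_m,y\in L_2(\Omega)$, and let $\{X_K\}$ be consistent.

\noindent\textbf{\emph{(a)}} Let $\rho>0$, let \eqref{eq:S} hold and let $0<\sigma<s_*$. For all
large $K$, $\|u^K-u\|_\infty\le C\gamma_K(\sigma)$. In particular,
\[
\|u^K-u\|_\infty\le
\begin{cases}
C\exp(-\sigma K/(8t_F))&\text{for resolvent spaces,}\\
C\exp(-\sigma\Lambda_K)&\text{for eigenfunction spaces.}
\end{cases}
\]
\textbf{\emph{(b)}} Let \eqref{eq:S} hold for $\rho=0$, and take $\sigma$ and $\rho_0$ as in
Proposition \ref{prop:sat}(c). For $\rho=0$, the $p_i$ have finitely many zeros in $[0,t_F]$. If
$\nu\ge1$ bounds their multiplicities, then for all large $K$
\[
\sup_{0\le\rho\le\rho_0}\|u^K-u\|_1\le C\gamma_K(\sigma)^{1/(2\nu+1)},
\]
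where $u^K$ and $u$ correspond to the same value of $\rho$.\fin
\end{theorem}

Together with Proposition \ref{prop:sat}, this gives a statement in which nothing is assumed
about the unknown optimal control.

\begin{corollary}\label{cor:generic}
In Prob.\ II, let $\beta_i\notin\operatorname{dom}(A)$ for all $i$. For each $y$ in an open set
containing almost every target, there are $\rho_0,c,C>0$ such that, for all large $K$,
\[
\sup_{0\le\rho\le\rho_0}\|u^K-u\|_2\le
\begin{cases}
Ce^{-cK}&\text{for resolvent spaces,}\\
Ce^{-c\Lambda_K}&\text{for eigenfunction spaces.}
\end{cases}
\]
\fin
\end{corollary}

\begin{remark}
Theorem \ref{th:upper} also applies to finite elements. If $A$ is self-adjoint, then
\[
\langle S(s)\beta_i,E_X(t)\beta_j\rangle=\langle\beta_i,E_X(s+t)\beta_j\rangle
-\langle E_X(s)\beta_i,S_X(t)\beta_j\rangle,
\]
so that $\gamma_X(\sigma)\le C\max_i\sup_{\sigma\le s\le2t_F}\|E_X(s)\beta_i\|$. Under the
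hypotheses of part (a), every positive-time error estimate for $L_2$ initial data, such as those
of ([15], Chapter 3), therefore passes to the controls with no loss of order.\fin
\end{remark}

The necessity of saturation is addressed next. Some roughness of the actuators must be
assumed, since a finite Galerkin model is exact if they are eigenfunctions. The following
hypothesis covers the HEq with the interval and rectangle actuators used in [4]. It places no
further restriction on $\Omega$ or on the lower-order coefficients.
\begin{itemize}
\item[(B)] Each $\beta_i$ is the indicator function of a nonempty open box $D_i$ with
$\overline{D_i}\subset\Omega$, and $(a^{jk})$ is a constant multiple of the identity in a
neighbourhood of $\overline{D_i}$.
\end{itemize}

\begin{theorem}\label{th:lower}
Under \emph{(B)}, there is a negligible set $\mathcal N$, independent of $\rho$ and of the
$\mu_i$, with the following property. Let $y\notin\mathcal N$ and $\rho>0$. Consider either
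Prob.\ I, or Prob.\ II with $|u_i(0)|<\mu_i$ for at least one $i$. Then, for all large $n$,
\[
\inf\big\{\|u^X-u\|_1:\ X\subset H^1_0(\Omega),\ \dim X\le n\big\}\ \ge\ \exp(-334\sqrt n).
\]
\fin
\end{theorem}

The number $334$ has not been optimized. The two theorems combine into a characterization.

\begin{corollary}\label{cor:iff}
Assume \emph{(B)}, and fix $\rho>0$ and the bounds $\mu_i$ in Prob.\ II. For almost every
target, the following are equivalent.

\noindent\textbf{\emph{(i)}} Every optimal signal is at a bound at the final instant:
$|u_i(0)|=\mu_i$ for all $i$.

\noindent\textbf{\emph{(ii)}} The resolvent spaces give $\|u^K-u\|_\infty=O(e^{-cK})$ for some
$c>0$.

\noindent\textbf{\emph{(iii)}} Some spaces $Y_n\subset H^1_0(\Omega)$ with $\dim Y_n\le n$ give
$\|u^{Y_n}-u\|_2=O(e^{-cn})$ for some $c>0$.\fin
\end{corollary}

\section{Sharpness and Examples for the HEq}\label{sec:6}

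\subsection{The Exact Exponent for Eigenfunction Spaces}

Let $A$ be self-adjoint, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-A$,
with orthonormal eigenfunctions $\phi_k$. For $\rho>0$, suppose that some signal leaves its
bound somewhere, and let
\[
s^*=\inf\{s\in[0,t_F]:\ |u_i(s)|<\mu_i\text{ for some }i\}.
\]
This is the duration of the final saturated period. Under (S) one has $s_*\le s^*$, with
equality whenever some $|p_i|$ crosses the level $\rho\mu_i$ at $s_*$.

\begin{proposition}\label{prop:exact}
In this setting, assume \emph{(B)} and $y\notin\mathcal N$, and let
$X_K=\operatorname{span}\{\phi_1,\dots,\phi_K\}$. Then
\[
\limsup_{K\to\infty}\frac{\log\|u^K-u\|_2}{\lambda_{K+1}}\ \ge\ -s^* .
\]
Equality holds if \eqref{eq:S} is satisfied and $s_*=s^*$.\fin
\end{proposition}

In the latter case, the exponential rate of the method is exactly the length of time for which
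the actuators finish at full power.

\subsection{A Three-Dimensional Example}

Let $\Omega=(0,\pi)^3$, $A=\Delta$ and $m=1$, and let $\beta$ be the indicator function of
$(\pi/4,3\pi/4)^3$. The function $\kappa(s)=\langle S(s)\beta,\beta\rangle$ is positive and
strictly decreasing. Choose $\rho$ and $\mu_1$ with $\kappa(t_F)<\rho\mu_1<\kappa(0)$, and put
\[
u=\sat_1(\kappa/\rho),\qquad y=\beta+\T u .
\]
By \eqref{eq:sat}, $u$ solves \emph{Prob.\ II} with $p=\kappa$, and (S) holds.

\begin{proposition}\label{prop:cube}
In this example, for all large $n$,
\[
e^{-Cn}\le\inf\big\{\|u^X-u\|_2:\ X\subset H^1_0(\Omega),\ \dim X\le n\big\}\le e^{-cn}.
\]
\fin
\end{proposition}

Thus, under the hypotheses of Theorem \ref{th:upper}(a), no choice of spaces can guarantee more
than the exponential order attained by the resolvent spaces.

\section{Concluding remarks}

Peak-value constraints make the optimality conditions nonlinear, but they can make the problem
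much easier to approximate. With $\rho>0$ and terminal saturation, a Galerkin model of dimension
$O(\log(1/\varepsilon))$ gives the control to accuracy $\varepsilon$. In the setting of Theorem
\ref{th:lower}, which includes the unconstrained problem, a dimension of at least
$c\log^2(1/\varepsilon)$ is needed.

As in [4], the results concern the semi-discrete problems, with $y$ and the basis functions
taken as exact. The cost of the elliptic problems which define the resolvent spaces has not been
counted. The constants, $\rho_0$ and the thresholds for $K$ and $n$ depend on the target.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2.2em}\setlength{\labelwidth}{1.8em}}
\item[{[1]}] Andersson, J.-E., \emph{Approximation of $e^{-x}$ by Rational Functions with
Concentrated Negative Poles}, J. Approx. Theory, vol. \textbf{32}, 1981.
\item[{[2]}] Bonifacius, L.; Pieper, K.; Vexler, B., \emph{Error Estimates for Space-time
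Discretization of Parabolic Time-optimal Control Problems with Bang-bang Controls},
arXiv:1809.04886, 2018.
\item[{[3]}] Casas, E.; Mateos, M.; R\"osch, A., \emph{Error Estimates for Semilinear Parabolic
Control Problems in the Absence of Tikhonov Term}, SIAM J. Control Optim., vol. \textbf{57}, 2019.
\item[{[4]}] Corr\^ea, G.O.; L\'opez-Flores, M.M.; Madureira, A.L., \emph{Final-state, Open-loop
Control of Parabolic PDEs with Dirichlet Boundary Conditions}, arXiv:2209.00683, 2022.
\item[{[5]}] von Daniels, N.; Hinze, M., \emph{Variational Discretization of a Control-constrained
Parabolic Bang-bang Optimal Control Problem}, J. Comput. Math., vol. \textbf{38}, pp. 14--40, 2020
(numbering as in arXiv:1707.01454).
\item[{[6]}] Dom\'inguez Corella, A.; Wachsmuth, G., \emph{Stability and Genericity of Bang-bang
Controls in Affine Problems}, arXiv:2307.05418, 2023.
\item[{[7]}] van den Eshof, J.; Hochbruck, M., \emph{Preconditioning Lanczos Approximations to the
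Matrix Exponential}, SIAM J. Sci. Comput., vol. \textbf{27}, 2006.
\item[{[8]}] Grubi\v si\'c, L.; Lazar, M.; Naki\'c, I.; Tautenhahn, M., \emph{Optimal Control of
Parabolic Equations -- a Spectral Calculus Based Approach}, arXiv:2109.13783, 2021.
\item[{[9]}] Hunt, B.R.; Sauer, T.; Yorke, J.A., \emph{Prevalence: a Translation-invariant
``Almost Every'' on Infinite-dimensional Spaces}, Bull. Amer. Math. Soc., vol. \textbf{27}, 1992.
\item[{[10]}] Moret, I.; Novati, P., \emph{RD-rational Approximations of the Matrix Exponential},
BIT, vol. \textbf{44}, 2004.
\item[{[11]}] Newman, D.J., \emph{Rational Approximation to $|x|$}, Michigan Math. J., vol.
\textbf{11}, 1964.
\item[{[12]}] Opmeer, M.R., \emph{Decay of Hankel Singular Values of Analytic Control Systems},
Systems Control Lett., vol. \textbf{59}, 2010.
\item[{[13]}] Pazy, A., \emph{Semigroups of Linear Operators and Applications to Partial
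Differential Equations}, Springer, 1983.
\item[{[14]}] Stillfjord, T., \emph{Singular Value Decay of Operator-valued Differential Lyapunov
and Riccati Equations}, arXiv:1804.02197, 2018.
\item[{[15]}] Thom\'ee, V., \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd.
ed., Springer, 2006.
\end{list}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\head{Resolvent bounds.}
Spaces and forms are complexified wherever resolvents appear. The case $X=V$ is allowed, and the
index is then dropped. By Poincar\'e's inequality,
$|\B_1[\phi,\chi]|\le C_1\|\phi\|_V\|\chi\|$. Let $h_0=\max\{1,4C_1^2/\alpha\}$, and for
$h\ge h_0$ let
\[
\Sigma_h=\{z:\ |z|\ge h,\ |\arg z|\le2\pi/3\}.
\]
For $z\in\Sigma_{h_0}$, put $M=\alpha\|\chi\|_V^2+|z|\|\chi\|^2$. Then
$|\B_0[\chi,\chi]+z\|\chi\|^2|\ge M/2$ and $|\B_1[\chi,\chi]|\le M/4$, so that
\begin{equation}\label{A:coer}
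\big|\B[\chi,\chi]+z\|\chi\|^2\big|\ge\tfrac14\big(\alpha\|\chi\|_V^2+|z|\|\chi\|^2\big).
\end{equation}
By the Lax--Milgram lemma, $R_X(z)=(z-A_X)^{-1}P_X$ exists, and
\begin{equation}\label{A:res}
\|R_X(z)\|\le\frac4{|z|},\qquad\|R_X(z)f\|_V\le\frac{C\|f\|}{|z|^{1/2}},\qquad
\|R(z)\chi\|_V\le\frac{C\|\chi\|_V}{|z|}.
\end{equation}
For the last bound, note that $w=zR(z)\chi-\chi$ satisfies $\B[w,w]+z\|w\|^2=-\B[\chi,w]$.

Let $\mathcal C_h$ be the boundary of $\Sigma_h$, oriented upwards. For $s,\sigma>0$,
\begin{equation}\label{A:contour}
S_X(s)=\frac1{2\pi\ii}\int_{\mathcal C_h}e^{zs}R_X(z)\,dz,\qquad
\int_0^\sigma S_X(t)\,dt=\frac1{2\pi\ii}\int_{\mathcal C_h}\frac{e^{z\sigma}}zR_X(z)\,dz .
\end{equation}
The first formula is the usual representation of an analytic semigroup ([13], Sections 1.7 and
2.5). The second follows by integration, because $\int_{\mathcal C_h}z^{-1}R_X(z)\,dz=0$ by
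Cauchy's theorem in $\Sigma_h$. Taking $h=h_0+1/s$ gives, for $0<s\le2t_F$,
\begin{equation}\label{A:smooth}
\|S_X(s)\|\le C,\qquad\|S(s)f\|_V\le Cs^{-1/2}\|f\|,\qquad\|S(s)\chi\|_V\le C\|\chi\|_V .
\end{equation}

\head{Comparison of the two optimality conditions.}
Comparing with the zero control gives $\|y-\T u\|\le\|y\|$ and $\|y-\T_Xu^X\|\le\|y\|$. Hence
$p$ and $p^X$ are bounded uniformly in $X$ and $\rho$, and $u$ is bounded. Put
\[
v=u^X-u,\qquad\eta=p-\rho u,\qquad\psi=\T_X^*(y-\T_Xu)-p .
\]
Then
\begin{align}
p^X-p&=\psi-\T_X^*\T_Xv,\label{A:pdiff}\\
\psi_i(s)&=\langle E_X(s)\beta_i,y-\T_Xu\rangle-\langle S(s)\beta_i,(\T_X-\T)u\rangle.\label{A:psi}
\end{align}
By \eqref{eq:sat}, $u_i=\mu_i\operatorname{sign}\eta_i$ wherever $\eta_i\ne0$, so that
$\eta_iv_i=-|\eta_i||v_i|$. Optimality of $u^X$ gives $(p^X-\rho u^X,v)\ge0$. Inserting
\eqref{A:pdiff} yields a version of a standard inequality (compare [5], Lemma 27):
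\begin{equation}\label{A:Q}
Q\triangleq\sum_i\int_0^{t_F}|\eta_i||v_i|\,ds+\|\T_Xv\|^2+\rho\|v\|_2^2\ \le\ (\psi,v).
\end{equation}

Two consequences are needed for $\rho>0$. First, for $0\le\sigma<t_F$,
\begin{equation}\label{A:stab}
v=0\text{ on }(0,\sigma)\quad\Longrightarrow\quad
\|v\|_\infty\le C\sup_{\sigma\le s\le t_F}|\psi(s)| .
\end{equation}
Indeed, \eqref{A:Q} bounds $\|v\|_2$ by the right-hand side. It remains to apply
$|v_i|\le|p_i^X-p_i|/\rho$ and \eqref{A:pdiff} on $[\sigma,t_F]$.

Second, if $|p_i|<\rho\mu_i$ on a compact interval $I\subset[0,t_F]$, then for every $X$
\begin{equation}\label{A:free}
|p_i^X-p_i|\le C|v_i|\quad\text{on }I .
\end{equation}
Indeed, where $|p_i^X|\le\rho\mu_i$, the left-hand side equals $\rho|v_i|$. At the other points
of $I$, $|v_i|\ge\mu_i-\max_I|p_i|/\rho>0$, while the left-hand side is uniformly bounded.

\head{Proof of Proposition \ref{prop:sat}:}
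Part (a) follows from $p_i(0)=\langle\beta_i,y\rangle-\langle\beta_i,\T u\rangle$.

For (b) and (d), let $y,\tilde y$ be two targets with optimal controls $u,\tilde u$ and residuals
$r=y-\T u$, $\tilde r=\tilde y-\T\tilde u$. Adding the two inequalities \eqref{eq:vi} gives
$\langle\tilde r-r,\T(\tilde u-u)\rangle\ge0$, that is,
\begin{equation}\label{A:mono}
\|\tilde r-r\|^2\le\langle\tilde r-r,\tilde y-y\rangle .
\end{equation}
Thus $r$ depends continuously on $y$, and (S) defines an open set.

Suppose that $\tilde y-y$ is a multiple of $\beta_i$ and that $\tilde p_i(0)=p_i(0)$. The
right-hand side of \eqref{A:mono} then vanishes, so $\tilde r=r$ and $\tilde p=p$. If $\rho>0$,
\eqref{eq:sat} gives $\tilde u=u$ and hence $\tilde y=y$. The closed set
$\{y:|p_i(0)|=\rho\mu_i\}$ therefore meets each line parallel to $\beta_i$ at most twice (it is
empty if $\beta_i=0$). This proves (d).

Now let $\rho=0$, and let $F_j$ be the closed set of targets with $p_j\equiv0$. Outside
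$F=\bigcup_jF_j$, analyticity makes every $p_j$ nonzero almost everywhere, so $p$ again determines
$u$. By the same argument, the Borel set $\{y:p_i(0)=0\}\setminus F$ meets each line parallel to
$\beta_i$ at most once.

It remains to treat $F_j$. Let $H_j$ be the closed span of $\{S(s)\beta_j:s\ge0\}$ and $\Pi_j$
the orthogonal projection onto it. If $y\in F_j$, then $\Pi_jr=0$ by analyticity, so $\Pi_jy$ is
in the range of $\Pi_j\T$. A compact operator cannot map onto an infinite-dimensional Hilbert
space. Hence some $w_j\in H_j$ lies outside that range, and $F_j$ meets each line parallel to
$w_j$ at most once. Finally, if $H_j$ is finite-dimensional, the semigroup restricted to it is a
matrix exponential, and so $\beta_j\in\operatorname{dom}(A)$. This proves (b).

For (c), write $u^0,p^0$ for the quantities at $\rho=0$. The point $\T u^0$ is the projection of
$y$ onto the convex set of attainable final states. Therefore
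\[
\|\T u-\T u^0\|^2\le\|\T u-y\|^2-\|\T u^0-y\|^2\le\rho\|u^0\|_2^2 .
\]
Consequently, with $C$ independent of $\rho$,
\begin{equation}\label{A:rho}
\|p-p^0\|_\infty\le C\sqrt\rho .
\end{equation}
Since each $|p_i^0|$ has a positive minimum on $[0,\sigma]$, (c) follows.\eop

\head{Proof of Proposition \ref{prop:unif}:}
\textbf{(a)} By \eqref{A:coer} and C\'ea's lemma, $R_K(z)\beta_i\to R(z)\beta_i$ for each
$z\in\mathcal C_{h_0}$. Dominated convergence in \eqref{A:contour} gives consistency.

\textbf{(b)} For $0\le s\le t_F/2$ and $0<a\le t_F/2$, the semigroup property gives
\[
E_K(s)\beta_i=E_K(s+a)\beta_i-S_K(s)\big(S_K(a)\beta_i-\beta_i\big)+S(s)\big(S(a)\beta_i-\beta_i\big).
\]
By consistency and \eqref{A:smooth},
$\limsup_K\varepsilon_K\le C\max_i\|S(a)\beta_i-\beta_i\|$, which tends to zero with $a$. By
\eqref{A:psi}, $\|\psi\|_\infty\le C\varepsilon_K$. Now apply \eqref{A:stab} with $\sigma=0$.\eop

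\head{Proof of Proposition \ref{prop:gamma}:}
Consistency follows from the two bounds, since $\sigma$ is arbitrary.

\textbf{(a)} Let $h=K/t_F$. For $X=X_K$ or $X=V$, put $Z_X=hR_X(h)$ and $W_X=4Z_X(I-Z_X)$. The
space $X_K$ is spanned by the vectors $Z^j\beta_i$, $1\le j\le2K$. A Galerkin method reproduces
any exact solution which lies in its trial space. By induction,
\begin{equation}\label{A:exact}
Z_K^j\beta_i=Z^j\beta_i,\qquad1\le j\le2K .
\end{equation}

Let $Z_X^0$ be defined like $Z_X$, with $\B_0$ in place of $\B$. It is self-adjoint and
$0\le Z_X^0\le I$, so $\|4Z_X^0(I-Z_X^0)\|\le1$. The difference $w=(Z_X-Z_X^0)f$ satisfies
\[
\B_0[w,w]+h\|w\|^2=-h\B_1[R_X(h)f,w].
\]
By \eqref{A:res}, $\|w\|\le Ch^{-1/2}\|f\|$. Hence $\|W_X\|\le7/6$ for large $K$.

Consider a point $z=h\zeta$ on the circular part of $\mathcal C_h$, with $\zeta=e^{\ii\vartheta}$
and $0<|\vartheta|\le2\pi/3$. Put
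\[
\tau=\frac{1-\cos\vartheta}2=-\frac{(1-\zeta)^2}{4\zeta}.
\]
The polynomial $1-(4\tau x(1-x))^K$ vanishes at $x=1/(1-\zeta)$. It thus equals
$(1-(1-\zeta)x)\,P(x)$ for a polynomial $P$ of degree $2K-1$. The resolvent identity reads
$R_X(z)(I-(1-\zeta)Z_X)=h^{-1}Z_X$. Multiplying it by $P(Z_X)$ gives
\[
R_X(z)=h^{-1}Z_XP(Z_X)+\tau^KR_X(z)W_X^K .
\]
By \eqref{A:exact}, the first term takes the same value at $\beta_i$ for $X=X_K$ and for $X=V$.
Therefore
\[
\|(R_K(z)-R(z))\beta_i\|\le8h^{-1}(7\tau/6)^K\|\beta_i\| .
\]
Let $\sigma\le s\le t_F$. Then $|e^{zs}|=\exp(K(s/t_F)\cos\vartheta)$. The number
$\tau\exp((s/t_F)\cos\vartheta)$ is at most $1/2$ if $\cos\vartheta\ge0$, because
$(1-x)e^x\le1$. It is at most $3/4$ if $-1/2\le\cos\vartheta<0$. The arc therefore contributes at
most $C(7/8)^K$ to the contour integral for $E_K(s)\beta_i$.

On the two rays, $\operatorname{Re}z=-|z|/2$. By \eqref{A:res}, they contribute at most
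\[
C\int_h^\infty e^{-\sigma x/2}\,\frac{dx}x\le C\exp(-\sigma K/(2t_F)).
\]
Since $|z|\ge1$ on $\mathcal C_h$, the second formula in \eqref{A:contour} gives the same bounds
for $\|\int_0^\sigma E_K(t)\beta_j\,dt\|$. As $7/8\le e^{-1/8}$ and $\sigma<t_F$, (a) follows.

\textbf{(b)} Here $E_K(s)=-S(s)(I-P_K)$. Once $\Lambda_K\ge0$, this gives
$\|E_K(s)\|\le e^{-\sigma\Lambda_K}$ for all $s\ge\sigma$. Moreover,
$\langle S(s)\beta_i,E_K(t)\beta_j\rangle=\langle\beta_i,E_K(s+t)\beta_j\rangle$. Both terms of
\eqref{eq:gamma} are thus at most $Ce^{-\sigma\Lambda_K}$.\eop

\head{Proof of Theorem \ref{th:upper}:}
In both parts, there is $d>0$ such that $|p_i|\ge\rho\mu_i+d$ on $[0,\sigma]$ for all $i$ and all
values of $\rho$ under consideration. The controls are bounded by the $\mu_i$. Hence \eqref{A:psi},
\eqref{A:Q} and \eqref{A:pdiff} give, in turn,
\[
\|\psi\|_\infty\le C\varepsilon_K,\qquad\|\T_Kv\|^2\le C\varepsilon_K,\qquad
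\|p^K-p\|_\infty\le C(\varepsilon_K+\varepsilon_K^{1/2}),
\]
with $C$ independent of $\rho$. For large $K$ the last bound is smaller than $d$. By
\eqref{eq:sat}, $u^K$ and $u$ then equal the same constant vector $\bar u$ on $(0,\sigma)$.
In particular, $v=0$ there, and
\[
(\T_K-\T)u=\sum_j\bar u_j\int_0^\sigma E_K(t)\beta_j\,dt+\sum_j\int_\sigma^{t_F}E_K(t)\beta_j\,u_j(t)\,dt .
\]
Inserting this into \eqref{A:psi} and using \eqref{eq:gamma} gives
\begin{equation}\label{A:key}
\sup_{\sigma\le s\le t_F}|\psi(s)|\le C\gamma_K(\sigma),
\end{equation}
again with $C$ independent of $\rho$. Part (a) follows from \eqref{A:stab}, \eqref{A:key} and
Proposition \ref{prop:gamma}.

For (b), each $p_i^0$ is nonzero on $[0,\sigma]$ and analytic on $(0,\infty)$. It therefore has
finitely many zeros in $[0,t_F]$, each of finite order. Consequently, the set
$\{s\in[0,t_F]:|p_i^0(s)|\le\epsilon\}$ has measure at most $C\epsilon^{1/\nu}$ for all
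$\epsilon>0$. Put $D=\sum_i\int|p_i^0||v_i|\,ds$. Splitting the integral at that set gives
$\|v\|_1\le C\epsilon^{1/\nu}+D/\epsilon$. Optimizing in $\epsilon$, as is customary for
bang-bang problems (compare [5], Lemma 11), gives $\|v\|_1^{\nu+1}\le CD$.

By \eqref{A:rho} and $\rho\le1$, $|p_i^0|\le|\eta_i|+C\sqrt\rho$. By \eqref{A:Q} and
\eqref{A:key}, $Q\le C\gamma_K(\sigma)\|v\|_1\le C$. Thus
\[
\|v\|_1^{\nu+1}\le C\big(Q+\sqrt\rho\,\|v\|_2\big)\le CQ^{1/2}\le C\big(\gamma_K(\sigma)\|v\|_1\big)^{1/2}.
\]
Hence $\|v\|_1^{2\nu+1}\le C\gamma_K(\sigma)$, uniformly in $\rho\in[0,\rho_0]$.\eop

\head{Proof of Corollary \ref{cor:generic}:}
Combine Proposition \ref{prop:sat}(b), Theorem \ref{th:upper}(b) and Proposition
\ref{prop:gamma} with the inequality $\|v\|_2^2\le C\|v\|_1$.\eop

\head{Proof of Theorem \ref{th:lower}:}
Let $\mathcal E_n$ be the set of real functions on $\R$ which solve a nontrivial homogeneous
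linear differential equation of order at most $n$ with constant real coefficients. This set is
invariant under scalar multiples and dilations, and
$\mathcal E_n+\mathcal E_{n'}\subset\mathcal E_{n+n'}$. Translates of $f\in\mathcal E_n$ solve the
same equation, so
\begin{equation}\label{A:rank}
f(s+t)=\sum_{j=1}^nf_j(s)g_j(t)
\end{equation}
for some continuous $f_j,g_j$. By the Cayley--Hamilton theorem, $p_i^X\in\mathcal E_n$ whenever
$\dim X\le n$. The plan is to show that $p_i$ is hard to approximate from $\mathcal E_n$ near
$s=0$.

\medskip\noindent\emph{Step 1: approximation of the square root.} It is claimed that
\begin{equation}\label{A:sqrt}
\int_0^\ell|\sqrt s-f(s)|\,ds\ge c\,\ell^{3/2}e^{-22\sqrt n}\qquad(f\in\mathcal E_n,\ \ell>0),
\end{equation}
with an absolute constant $c$. By dilation, take $\ell=1$. Let $N=\lfloor\sqrt n\rfloor+1$.
Consider the real combinations $G$ of $\sin(j\pi(x-1)/N)$, $1\le j\le N^2$, on $[1,N+1]$,
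extended by zero. They satisfy $\|G'\|_{L_2(\R)}\le\pi N\|G\|_{L_2(\R)}$. The function
$\phi(s)=s^{-1/4}G(-\log s)$ is Lipschitz and supported in $[e^{-N-1},e^{-1}]$.

Since $N^2>n$, one can choose $G$ of unit $L_2$ norm with $\int f_j\phi'=0$ for all the $f_j$ in
\eqref{A:rank}. Integration by parts and the substitution $s=e^{-x}$, $t=e^{-x'}$ give
\begin{align*}
\mathcal I&\triangleq-\iint\big(\sqrt{s+t}-f(s+t)\big)\phi'(s)\phi'(t)\,ds\,dt
=\frac14\iint\frac{\phi(s)\phi(t)}{(s+t)^{3/2}}\,ds\,dt\\
&=\frac14\iint\Big(2\cosh\frac{x-x'}2\Big)^{-3/2}G(x)G(x')\,dx\,dx' .
\end{align*}
By Euler's beta integral, the Fourier transform of $(2\cosh(x/2))^{-3/2}$ is
$|\Gamma(\frac34+\ii\xi)|^2/\Gamma(\frac32)$. By Stirling's formula, this is at least
$ce^{-\pi|\xi|}$. The bound on $G'$ places at least three quarters of $\int|\widehat G|^2$ in
$|\xi|\le2\pi N$. Hence $\mathcal I\ge ce^{-2\pi^2N}$.

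On the other hand, $\phi'*\phi'$ is supported in $(0,1)$ and bounded by
\[
\int\phi'(s)^2\,ds=\int e^{3x/2}\big(\tfrac14G+G'\big)^2dx\le CN^2e^{3N/2}.
\]
So $\mathcal I\le CN^2e^{3N/2}\int_0^1|\sqrt s-f|\,ds$. Since $2\pi^2+3/2<22$, \eqref{A:sqrt}
follows.

\medskip\noindent\emph{Step 2: expansions at $s=0$.} For $0<t\le t_F$, the function
$\chi=\min\{1,t^{-1/2}\operatorname{dist}(\cdot,\R^q\setminus D_i)\}$ satisfies
$\|\beta_i-\chi\|\le Ct^{1/4}$ and $\|\chi\|_V\le Ct^{-1/4}$. By \eqref{A:smooth},
\[
\|S(t)\beta_i\|_V\le Ct^{-1/4}.
\]
As $u$ is bounded, $\T u\in V$. Thus
$\langle S(s)\beta_i-\beta_i,\T u\rangle=-\int_0^s\B[S(t)\beta_i,\T u]\,dt=O(s^{3/4})$, that is,
\begin{equation}\label{A:exp1}
\langle S(s)\beta_i,y\rangle=p_i(s)+\langle\beta_i,\T u\rangle+O(s^{3/4}).
\end{equation}

Next, let $\varphi\in C_c^\infty(\Omega)$ equal $1$ near $\overline{D_i}$ and be supported where
$(a^{jk})$ equals a constant matrix $\alpha_iI$. Let $\theta$ be the solution of
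$\theta_t=\alpha_i\Delta\theta$ on $\R^q$ with $\theta(0)=\beta_i$. Both $\theta$ and
$\nabla\theta$ are bounded on the support of $\nabla\varphi$, uniformly in time. For $0<t<s$,
with $\theta$ evaluated at $s-t$,
\[
\frac d{dt}\langle S(t)\beta_i,\varphi\theta\rangle
=\alpha_i\langle S(t)\beta_i,2\nabla\varphi\cdot\nabla\theta+\theta\Delta\varphi\rangle
-\B_1[S(t)\beta_i,\varphi\theta]=O(t^{-1/4}).
\]
Integration gives $\langle S(s)\beta_i,\beta_i\rangle=\int_{D_i}\theta(s)+O(s^{3/4})$. If
$l_1,\dots,l_q$ are the side lengths of $D_i$, the Gaussian kernel gives
$\int_{D_i}\theta(s)=\prod_j\big(l_j-2\sqrt{\alpha_is/\pi}+O(s)\big)$. Hence, for some
$\omega_i>0$,
\begin{equation}\label{A:exp2}
\langle S(s)\beta_i,\beta_i\rangle=|D_i|-\omega_i\sqrt s+O(s^{3/4}).
\end{equation}

\medskip\noindent\emph{Step 3: the exceptional set.} Put $\ell_n=e^{-200\sqrt n}$, and define
the open sets
\[
\mathcal N_{i,n}=\Big\{y\in H:\ \int_0^{\ell_n}|\langle S(s)\beta_i,y\rangle-f(s)|\,ds<\ell_n^{5/3}
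\text{ for some }f\in\mathcal E_{n+1}\Big\}.
\]
Suppose that $y$ and $y+a\beta_i$ both belong to $\mathcal N_{i,n}$. Subtracting the two
approximants and using \eqref{A:exp2} gives $f\in\mathcal E_{2n+3}$ with
\[
\int_0^{\ell_n}|a\omega_i\sqrt s-f(s)|\,ds\le2\ell_n^{5/3}+C|a|\ell_n^{7/4}.
\]
By \eqref{A:sqrt} and $22\sqrt2<32$, the left-hand side is at least
$c|a|\ell_n^{3/2}e^{-32\sqrt n}$. Since $\ell_n^{1/4}=e^{-50\sqrt n}$, the last term on the right
can be absorbed for large $n$. Then
\[
|a|\le C\ell_n^{1/6}e^{32\sqrt n}\le Ce^{-\sqrt n}.
\]
So $\mathcal N_{i,n}$ meets each line parallel to $\beta_i$ in a set of length
$O(e^{-\sqrt n})$, which is summable in $n$. By the Borel--Cantelli lemma on each line, the set
\[
\mathcal N=\bigcup_{i=1}^m\{y:\ y\in\mathcal N_{i,n}\text{ for infinitely many }n\}
\]
is negligible. It does not involve $\rho$ or the $\mu_i$.

\medskip\noindent\emph{Step 4: conclusion.} Let $y\notin\mathcal N$. By hypothesis, there is an
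$i$ with $|p_i|<\rho\mu_i$ on some interval $[0,\ell]$. Take $n$ so large that $\ell_n\le\ell$ and
$y\notin\mathcal N_{i,n}$. If $\dim X\le n$, then $f=p_i^X+\langle\beta_i,\T u\rangle$ belongs to
$\mathcal E_{n+1}$. By \eqref{A:exp1} and \eqref{A:free},
\[
\ell_n^{5/3}\le\int_0^{\ell_n}|\langle S(s)\beta_i,y\rangle-f(s)|\,ds\le C\|u^X-u\|_1+C\ell_n^{7/4}.
\]
For large $n$, this gives $\|u^X-u\|_1\ge c\,\ell_n^{5/3}\ge e^{-334\sqrt n}$.\eop

\head{Proof of Corollary \ref{cor:iff}:}
Discard $\mathcal N$ and the negligible set of Proposition \ref{prop:sat}(d). Then (i) implies
(S), and (ii) follows from Theorem \ref{th:upper}(a). Taking $Y_n=X_K$ with
$K=\lfloor n/(2m)\rfloor$ shows that (ii) implies (iii). If (i) fails, Theorem \ref{th:lower}
rules out (iii).\eop

\head{Proof of Proposition \ref{prop:exact}:}
Suppose that the upper limit is smaller than $-s^*$. Then there is $\sigma>s^*$ with
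$\|u^K-u\|_2\le e^{-\sigma\lambda_{K+1}}$ for large $K$. Choose $\sigma'\in(s^*,\sigma)$, an index
$i$ and a nondegenerate compact interval $I\subset[0,\min\{\sigma',t_F\}]$ on which
$|p_i|<\rho\mu_i$.

Put $c_k=\langle\beta_i,\phi_k\rangle\langle y-\T u,\phi_k\rangle$, and write $\psi^K$ for the
function $\psi$ associated with $X_K$. Since $\T_K=P_K\T$,
\[
p_i(s)=\sum_{k\ge1}c_ke^{-\lambda_ks},\qquad\psi_i^K(s)=-\sum_{k>K}c_ke^{-\lambda_ks}.
\]
By \eqref{A:pdiff} and \eqref{A:free}, $\int_I|\psi_i^K|\le C\|u^K-u\|_2$. Apply this to
$\psi_i^k-\psi_i^{k-1}=c_ke^{-\lambda_ks}$. The result is
$|c_k|\le Ce^{-(\sigma-\sigma')\lambda_k}$ for large $k$.

The min-max principle and comparison with a cube containing $\Omega$ give
$\lambda_k\ge ck^{2/q}-C$. Hence $\sum_k|c_k\lambda_k|<\infty$, and $p_i$ is Lipschitz on
$[0,t_F]$. By \eqref{A:exp1}, $\langle S(s)\beta_i,y\rangle$ is then a constant plus
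$O(s^{3/4})$. So $y\in\mathcal N_{i,n}$ for all large $n$, contrary to $y\notin\mathcal N$.

Under (S), Theorem \ref{th:upper}(a) applies with every $\sigma<s_*$ and bounds the upper limit
by $-s_*$. This gives the case of equality.\eop

\head{Proof of Proposition \ref{prop:cube}:}
The upper bound follows from Theorem \ref{th:upper}(a).

For the lower bound, note that the coefficient of the indicator of $(\pi/4,3\pi/4)$ along
$\sqrt{2/\pi}\sin kx$ vanishes for even $k$ and has modulus $2/(\sqrt\pi k)$ for odd $k$. A sum of
three odd squares has the form $8j+3$. Conversely, every number $8j+3$ with $j\ge0$ is such a sum,
by Gauss's theorem that $j$ is a sum of three triangular numbers. Therefore
\[
\kappa(s)=\sum_{j\ge0}w_je_j(s),\qquad e_j(s)=e^{-(8j+3)s},\qquad w_j\ge c(j+1)^{-3}.
\]

Fix $s_1<t_F$ with $\kappa(s_1)<\rho\mu_1$, and let $I=[s_1/2,t_F/2]$. Let $\dim X\le n$. By
\eqref{A:rank}, there is $g=\sum_{j=0}^na_je_j$ with $\sum_ja_j^2=1$ and
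$\iint_{I\times I}p^X(s+t)g(s)g(t)\,ds\,dt=0$. Put $M=\int_Ig^2=\sum_ja_j\int_Ige_j$. The
Cauchy--Schwarz inequality gives $M^2\le\sum_{j\le n}(\int_Ige_j)^2$. Hence
\[
\frac{cM^2}{(n+1)^3}\le\sum_{j\ge0}w_j\Big(\int_Ige_j\Big)^2
=\iint_{I\times I}(\kappa-p^X)(s+t)\,g(s)g(t)\,ds\,dt\le M\int_{s_1}^{t_F}|\kappa-p^X| .
\]
By \eqref{A:free}, the last integral is at most $C\|u^X-u\|_2$.

Finally, $e^{3s}g(s)$ is a polynomial of degree at most $n$ in $e^{-8s}$, with coefficients $a_j$.
The coefficients of such a polynomial are at most $C^{n+1}$ times its $L_2$ norm on a fixed
interval, as is seen by expanding it in the Legendre polynomials of that interval. Thus
$M\ge e^{-Cn}$, and $\|u^X-u\|_2\ge cM(n+1)^{-3}$ gives the lower bound.\eop

\end{document}
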